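\documentclass[a4paper]{article}

\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage{amssymb, amsfonts, amsthm, amsmath}
\usepackage[colorlinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\E}{\mathbf{E}}
\renewcommand{\P}{\mathbf{P}}
\renewcommand{\epsilon}{\varepsilon}
\newcommand{\sgn}{\mathrm{sgn}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cE}{\mathcal{E}}

\title{Sharp limits of Ornstein-Uhlenbeck comparison for the
  containment of one coordinate in a convex potential}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
  Pham, Mallein and Slotine showed that a system pulled towards the
  origin at least as hard as an Ornstein-Uhlenbeck process is at least
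  as likely to stay in a centered ball. We show that this comparison
  fails for a slab, even when the pull derives from an even convex
  potential, and we determine the size of the failure. Consider
  diffusions with additive isotropic noise in smooth $\lambda$-convex
  potentials on $\R^d$, started at a minimizer, with no upper bound on
  the Hessian. Fix $\lambda\geq0$, the noise strength and the horizon
  $T$, and take as unit of length the standard deviation of an
  Ornstein-Uhlenbeck coordinate at time $T$. The worst-case
  probability that a given coordinate deviates from its mean by more
  than $u\geq1$ before time $T$ is $\min(1,d^{1/3}e^{-u^2/2})$, up to
  factors polynomial in $u$. The worst-case expectation of the largest
  deviation is $\sqrt{(2/3)\log d}+o(1)$ as $d\to\infty$. The lower
  bounds come from an explicit even potential. The upper bounds rest
  on a rigidity property of nearby gradient flows in Wasserstein
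  space. We also treat the difference between two independent
  trajectories.
\end{abstract}

\section{Introduction}

Let $X$ solve the $d$-dimensional Stochastic Differential Equation
(SDE)
\begin{equation}
  \label{eq:sde}
  dX_t=-\nabla V(X_t)dt+\sigma dB_t,\qquad X_0=0,
\end{equation}
where $\sigma>0$ and $V$ is \emph{$\lambda$-convex}, by which we mean
smooth with $\nabla^2V\succeq\lambda I$, for a given $\lambda\geq0$.
Write $\cV_d$ for the set of $\lambda$-convex potentials on $\R^d$
with $\nabla V(0)=0$. The weakest pull in this class comes from
$V(x)=\lambda\|x\|^2/2$. It yields the Ornstein-Uhlenbeck (OU)
process, whose coordinates have variance
\[
  \omega_t^2:=\sigma^2\int_0^te^{-2\lambda s}ds.
\]

By the Comparison Theorem of Pham, Mallein and Slotine~\cite{pms}, the
OU process minimizes the containment probability
$\P(\sup_{t\leq T}\|X_t\|\leq R)$ over $\cV_d$. A safety constraint,
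however, often bears on one output only, such as the distance to a
wall. The safe region is then a \emph{slab}. Given a unit vector $e$,
the quantity to control is
\[
  Z^*:=\sup_{t\leq T}|Z_t|,\qquad Z_t:=e\cdot(X_t-\E X_t).
\]
When $V$ is even, one simply has $Z_t=e\cdot X_t$.

There are good reasons to expect the OU process to be the worst case
for slabs too, at least up to a constant. At each fixed time, $Z_t$
obeys the Gaussian tail bound with variance $\omega_t^2$. Bounds on
$Z^*$ that are free of $d$ hold for quadratic potentials, and also for
stationary initial conditions. Moreover, the example of~\cite{pms} in
which a stronger pull is harmful relies on an asymmetric drift.

We show that this expectation is wrong, and we find the correct
dependence on the dimension. For fixed $\lambda,\sigma,T$, we prove
that
\begin{equation}
  \label{eq:headline}
  \sup_{V\in\cV_d}\E Z^*
  =\omega_T\left(\sqrt{\tfrac23\log d}+o(1)\right)
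  \qquad (d\to\infty),
\end{equation}
and that even potentials attain this value. Behind the constant $2/3$
is an exponent $1/3$: up to factors polynomial in $u\geq1$, the
supremum of $\P(Z^*>u\omega_T)$ over $\cV_d$ is
$\min(1,d^{1/3}e^{-u^2/2})$. Informally, a convex potential can give
one coordinate about $d^{1/3}$ independent attempts at exiting, and
it cannot give more.

Section~\ref{sec:context} reviews what earlier methods give.
Section~\ref{sec:main} contains the example, the matching upper bound
and the proof of~\eqref{eq:headline}. Section~\ref{sec:contraction}
turns to pairs of trajectories, as studied in contraction theory, and
Section~\ref{sec:conclusion} lists what remains open.

\section{Theoretical context}
\label{sec:context}

\subsection{Fixed-time concentration vs containment}

Suppose that $V$ is $\lambda$-convex with bounded Hessian, and let
$\mu_t$ be the law of $X_t$, for any deterministic starting point.
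Then $\mu_t$ satisfies the same logarithmic Sobolev inequality as a
Gaussian law with covariance
$\omega_t^2I$~\cite[Section~5.5]{bgl}. Herbst's argument and the
Otto-Villani theorem~\cite{ov} give
\begin{align}
  \label{eq:conc}
  \P(|\varphi(X_t)-\E\varphi(X_t)|>x)&\leq2e^{-x^2/(2\omega_t^2)},\\
  \label{eq:t2}
  W(\nu,\mu_t)^2&\leq2\omega_t^2\,\mathrm{KL}(\nu\,|\,\mu_t),
\end{align}
for every $1$-Lipschitz $\varphi$, every $x\geq0$ and every
probability measure $\nu$. Here $W$ is the quadratic Wasserstein
distance and $\mathrm{KL}$ is the relative entropy. Related
inequalities hold on path space~\cite{dgw}. They bound the
fluctuations of a functional of the path around its mean, but do not
locate that mean.

\subsection{Dimension dependence of existing containment estimates}

Applying the comparison of~\cite{pms} to the ball inscribed in the
slab gives $\E Z^*=O(\sqrt d)$. The more recent probabilistic tubes of
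Liu, Jafarpour and Chen~\cite{ljc}, and of Liu, Ma, Yu and
Chen~\cite{lmyc}, have radii of order $\sqrt{d+\log(1/\epsilon)}$ at
confidence level $1-\epsilon$. They give the same order when projected
onto one output.

These estimates do not use the gradient structure, and without it the
order $\sqrt d$ is correct. Let $d$ be even and take the drift
$-\lambda x+\alpha Jx$, where the skew-symmetric matrix $J$ rotates
$d/2$ orthogonal planes at rationally independent speeds. The solution
has the law of $(e^{\alpha Jt}Y_t)_t$, where $Y$ is the OU process.
Let $e$ have a component of norm $\sqrt{2/d}$ in each plane, and let
$Y^{(i)}$ be the planar components of $Y$. Kronecker's theorem and
Fatou's lemma give
\[
  \liminf_{\alpha\to\infty}\E Z^*
  \geq\sqrt{2/d}\,\sum_{i\leq d/2}\E\|Y^{(i)}_T\|
  =\tfrac12\omega_T\sqrt{\pi d}.
\]

\subsection{Three cases in which the dimension plays no role}
\label{sec:easy}

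Standard arguments show that any gradient example must be nonlinear,
out of equilibrium and stiff.
\begin{enumerate}
\item If $V\in\cV_d$ is quadratic, diagonalizing its Hessian gives
  $\E(Z_t-Z_s)^2\leq\sigma^2|t-s|$. Hence $\E Z^*\leq2\sigma\sqrt T$,
  by the Sudakov-Fernique inequality.
\item If $\lambda>0$ and $X$ is started from its invariant law, the
  decomposition of Lyons and Zheng~\cite{lz} expresses $Z_t-Z_0$
  through one forward and one backward scalar Brownian motion. Hence
  $\E\sup_{t\leq T}|Z_t-Z_0|$ is at most a universal multiple of
  $\sigma\sqrt T$.
\item If $\nabla^2V\preceq\Lambda I$, then \eqref{eq:conc} applies to
  $e\cdot\nabla V/\Lambda$. Integrating the SDE bounds $\E Z^*$ by a
  universal multiple of $\sigma\sqrt T+\Lambda T\omega_T$.
\end{enumerate}

\section{Exit from a slab under a convex pull}
\label{sec:main}

The process $X_{Tt}/(\sigma\sqrt T)$ solves~\eqref{eq:sde} with unit
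noise and the $\lambda T$-convex potential
$V(\sigma\sqrt T\,\cdot)/\sigma^2$. We therefore take $\sigma=T=1$ in
all Lemmas and proofs. The letters $c,C$ denote positive constants
that may change from line to line. They depend only on $\lambda T$,
that is, on $\lambda$ after this normalization.

\subsection{Lower bound for even potentials}

\begin{theorem}[Lower bound]
  \label{thm:lower}
  For every $d\geq1$, every unit vector $e\in\R^d$ and every $u\geq1$,
  there is an even $V\in\cV_d$ such that
  \[
    \P\Big(\sup_{t\leq T}|e\cdot X_t|>u\,\omega_T\Big)
    \geq c\,\min\big(1,\ u^{-21}d^{1/3}e^{-u^2/2}\big).
  \]
\end{theorem}

We first describe the construction informally. The state consists of
the output $y_0$, of $M$ storage coordinates $y_1,\dots,y_M$ that
accumulate independent noises, and of a vector $x\in\R^N$. The norm of
$x$ grows almost deterministically, at a speed of order $\sqrt N$, and
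serves as a clock. At prescribed values of $\|x\|$, the particle
crosses a \emph{gate} that projects $y$ onto a hyperplane. Many
successive projections onto slowly turning lines rotate a vector with
little loss. Shortly before the horizon, the gates thus move
$y_1,\dots,y_M$ into the output, one after the other.

A gate is not convex, and its defect has to be absorbed by a term
$\|x\|^2$ in the potential. This allows a gate of length $a$ to exert
a force of order $a^2$, during a time $a/\sqrt N$. Moving $y$ by one
unit then requires $a\approx N^{1/6}$, which leaves room for
$\sqrt N/a\approx N^{1/3}$ gates.

Carrying a vector through a sequence of planes by a convex dynamics is
the idea behind the counter-examples to strong convergence of
Baillon~\cite{baillon} and Hundal~\cite{hundal}. A radial variable in
high dimension also plays the role of time in the work of de Dios Pont
on hot spots~\cite{dedios}. Here the construction must withstand the
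noise and use as few dimensions as possible.

\begin{lemma}
  \label{lem:example}
  There is $u_0\geq1$, depending only on $\lambda$, with the following
  property. Let $u\geq u_0$, let $M$ be an integer with
  $1\leq M\leq e^{u^2}$, let $d\geq(u^{20}M)^3$, and let $e\in\R^d$ be
  a unit vector. Then there are an even $V\in\cV_d$, deterministic
  times $t_1<\dots<t_M\leq1$, and independent
  $\mathcal N(0,\omega_1^2)$ variables $\xi_1,\dots,\xi_M$, which are
  functions of $B$, such that
  \[
    \P\Big(\max_{j\leq M}|e\cdot X_{t_j}-\xi_j|>\omega_1/u\Big)
    \leq e^{-u^2}.
  \]
\end{lemma}

\begin{proof}
  The inequalities below hold for $u$ large enough, uniformly in $M$.

  \emph{Parameters.} Set
  \begin{gather*}
    L:=u^2,\qquad \rho:=u^{-6},\qquad m:=\lceil u^4\rceil,\qquad
    K:=M(m+1),\\
    h:=u^{-15}/M,\qquad F:=2u^8/h,\qquad
    N:=\lceil u^{12}h^{-3}\rceil,\\
    a:=\sqrt{2FL}=2u^5h^{-1/2},\qquad
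    b:=\sqrt{F\rho}=\sqrt2\,uh^{-1/2},\qquad
    \gamma:=2L/F=u^{-6}h.
  \end{gather*}
  These choices give $N+M+1\leq d$ and
  \begin{equation}
    \label{eq:param}
    Kh\leq2u^{-11},\qquad a\sqrt N\leq2Nh/u,\qquad
    \gamma\sqrt N\leq2h^{-1/2}.
  \end{equation}
  Spare coordinates can be made independent OU processes, so we assume
  that $d=N+M+1$. Write the state as $(x,y)\in\R^N\times\R^{M+1}$, and
  let $e_0,\dots,e_M$ be the standard basis of the second factor.
  After an orthogonal change of coordinates, $e=e_0$.

  Let $\beta:=\lambda+2$, and let
  $z(t):=\sqrt{N(1-e^{-2\beta t})/(2\beta)}$. Then $z^2\leq N/4$ and
  $(z^2)'=N-2\beta z^2=Ne^{-2\beta t}$. For $0\leq k\leq K$, let
  $\tau_k:=1-(K-k)h$. For $k\geq1$, call $[\tau_{k-1},\tau_k]$ the
  $k$-th \emph{slot} and set $z_k:=z(\tau_k-h/2)$. Note that
  $z_k\geq c\sqrt N$.

  Let $t_j:=\tau_{j(m+1)}$ for $0\leq j\leq M$, and call
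  $[t_{j-1},t_j]$ the $j$-th \emph{block}. It consists of the slots
  $k=(j-1)(m+1)+i+1$ with $0\leq i\leq m$. For these $k$, set
  \[
    n_k:=\cos\left(\frac{i\pi}{2m}\right)e_0
    -\sin\left(\frac{i\pi}{2m}\right)e_j.
  \]

  \emph{The potential.} Define
  \[
    G_k(x,y):=F\,|n_k\cdot y|-(\|x\|-z_k)^2,\qquad
    U:=\max(0,G_1,\dots,G_K).
  \]
  The function
  \[
    \|x\|^2+U(x,y)=\max\Big(\|x\|^2,\
    \max_{k\leq K}\big(F|n_k\cdot y|+2z_k\|x\|-z_k^2\big)\Big)
  \]
  is even and convex. Let $U^\rho$ be the convolution of $U$ with a
  smooth, even probability density supported in the ball of radius
  $\rho$. This convolution changes $\|x\|^2$ only by a constant.
  Therefore
  \[
    V(x,y):=\frac\lambda2(\|x\|^2+\|y\|^2)+\|x\|^2+U^\rho(x,y)
  \]
  is even and belongs to $\cV_d$. The SDE reads
  \[
    dx=-(\beta x+\nabla_xU^\rho)dt+dB^x,\qquad
    dy=-(\lambda y+\nabla_yU^\rho)dt+dB^y.
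  \]

  \emph{A good event.} Let $\bar y$ solve
  $d\bar y=-\lambda\bar y\,dt+dB^y$ with $\bar y(0)=0$, and set
  $\xi_j:=\bar y_j(1)$. Let $\zeta$ be the first time at which
  $\|x\|^2=N$ or $\max_j|y_j|=L$. Consider the following conditions.
  \begin{description}
  \item[(a)] $\sup_{t\leq1}|\int_0^{t\wedge\zeta}x\cdot dB^x|
    \leq u^2\sqrt N$.
  \item[(b)] For every $j$, one has $|\bar y_j|\leq L/4$ on $[0,1]$,
    and $|\bar y_j-\bar y_j(1)|\leq u^{-2}$ on $[\tau_0,1]$.
  \item[(c)] On every slot, every coordinate of $B^y$ oscillates by at
    most $\rho/4$.
  \end{description}
  The martingale in (a) has quadratic variation at most $N$. Since
  $|\bar y_j|\leq2\sup_{[0,1]}|B^y_j|$, condition (b) holds as soon as
  each $|B^y_j|$ stays below $L/8$ on $[0,1]$ and each $B^y_j$
  oscillates by at most $u^{-2}/2$ on $[\tau_0,1]$. That interval has
  length at most $2u^{-11}$. For (c), note that $\rho^2/h\geq u^3$.
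  Gaussian maximal inequalities and a union bound show that all three
  conditions hold outside an event of probability
  \[
    CMKe^{-cu^3}\leq Cu^4e^{2u^2-cu^3}\leq e^{-u^2}.
  \]
  From now on we fix a path satisfying (a)--(c), and we consider only
  times $t\leq\zeta\wedge1$.

  \emph{The clock.} At a point $(x',y')$ within distance $\rho$ of
  $X_t$, one has $|n_k\cdot y'|\leq2L$ for all $k$. Hence
  \begin{equation}
    \label{eq:live}
    G_k(x',y')\geq0\quad\Longrightarrow\quad
    \big|\|x'\|-z_k\big|\leq a.
  \end{equation}
  Almost everywhere, $\nabla U$ is either $0$ or the gradient of some
  nonnegative $G_k$. Thus $\|\nabla_xU^\rho(X_t)\|\leq2a$. By It\^o's
  formula, $D_t:=\|x_t\|^2-z(t)^2$ satisfies
  \[
    D_t=-2\beta\int_0^tD_s\,ds-2\int_0^tx\cdot\nabla_xU^\rho\,ds
    +2\int_0^tx\cdot dB^x.
  \]
  The last two terms together are at most $(4a+2u^2)\sqrt N$ in
  absolute value. By variation of constants, $|D_t|$ is at most twice
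  this number. With~\eqref{eq:param}, we obtain
  \begin{equation}
    \label{eq:clock}
    |D_t|\leq24Nh/u,\qquad
    \big|\|x_t\|^2-\|x_s\|^2\big|\leq CN|t-s|+4u^2\sqrt N.
  \end{equation}
  In particular, $\|x_t\|^2<N$.

  If $G_k\geq0$ at some point within distance $\rho$ of $X_t$, then
  \eqref{eq:param}--\eqref{eq:clock} give
  $|z(t)^2-z_k^2|\leq CNh/u$. Since $(z^2)'\geq cN$, the time $t$ lies
  within $Ch/u<h/4$ of the midpoint of slot $k$. So $U$ vanishes on
  the ball of radius $\rho$ around $X_t$ before time $\tau_0$, and it
  equals $\max(0,G_k)$ on that ball during slot $k$.

  Suppose that $\zeta\geq\tau_k$. By~\eqref{eq:clock}, one has
  $\|x\|<z_k$ at time $\tau_k-3h/4$ and $\|x\|>z_k$ at time
  $\tau_k-h/4$. Choose a time $s_k$ in between at which $\|x\|=z_k$.
  The interval $[s_k,s_k+\gamma]$ lies in the slot. For $t$ in this
  interval, \eqref{eq:param}, \eqref{eq:clock} and $z_k\geq c\sqrt N$
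  give
  \begin{equation}
    \label{eq:narrow}
    \big|\|x_t\|-z_k\big|\leq C(\gamma\sqrt N+u^2)\leq Ch^{-1/2}
    <b-\rho.
  \end{equation}

  \emph{Each gate acts as a projection.} Let slot $k$ belong to block
  $j$. Write $Y:=y_0e_0+y_je_j$ and $q:=n_k\cdot y$. During the slot,
  $\nabla_yU^\rho(X_t)=F\theta_tn_k$, where $\theta_t$ is an average
  of $\sgn(n_k\cdot y')\mathbf 1_{\{G_k(x',y')>0\}}$ over the ball of
  radius $\rho$ around $X_t$. Thus
  \[
    dY=-F\theta_tn_k\,dt+d\Gamma,\qquad
    d\Gamma:=-\lambda Ydt+e_0\,dB^y_0+e_j\,dB^y_j.
  \]
  By (c), the increments of $\Gamma$ within the slot have norm at most
  $\sqrt2(\rho/4+\lambda Lh)\leq\rho$. The component of $Y$ orthogonal
  to $n_k$ therefore moves by at most $\rho$. Moreover,
  $\theta_tq_t\geq0$ whenever $|q_t|>\rho$. For $s\leq t$ in the slot,
  consider the last time in $[s,t]$ at which $|q|\leq\rho$, if there
  is one. This gives
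  \begin{equation}
    \label{eq:q}
    |q_t|\leq\max(|q_s|,\rho)+\rho.
  \end{equation}
  It follows that, throughout the slot,
  \begin{equation}
    \label{eq:norm}
    \|Y_t\|\leq\|Y_{\tau_{k-1}}\|+3\rho.
  \end{equation}

  Suppose again that $\zeta\geq\tau_k$. If $t\in[s_k,s_k+\gamma]$ and
  $|q_t|>2\rho$, then \eqref{eq:narrow} gives $G_k>F\rho-b^2=0$ on the
  whole ball, so that $\theta_t=\sgn(q_t)$. If $|q|$ stayed above
  $2\rho$ on this entire interval, we would get
  \[
    |q_{s_k+\gamma}|\leq\sqrt2L-F\gamma+\rho=(\sqrt2-2)L+\rho<0,
  \]
  which is absurd. So $|q|\leq2\rho$ at some time in the slot, and
  $|q_{\tau_k}|\leq3\rho$ by~\eqref{eq:q}. Denoting by $\Pi_k$ the
  orthogonal projection onto $n_k^\perp$, we conclude that
  \begin{equation}
    \label{eq:proj}
    \|Y_{\tau_k}-\Pi_kY_{\tau_{k-1}}\|\leq4\rho.
  \end{equation}

  \emph{Each block moves one coordinate into the output.} In the plane
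  of $e_0$ and $e_j$, the projections of block $j$ are onto lines that
  turn from $\R e_j$ to $\R e_0$ in $m$ equal steps. Their product
  maps $Y$ to $\cos^m(\pi/(2m))\,y_je_0$, and
  $1-\cos^m(\pi/(2m))\leq\pi^2/(8m)$. No gate acts on $y_j$ outside
  block $j$, so $y_j(t_{j-1})=\bar y_j(t_{j-1})$. Projections do not
  increase norms. Hence, if $\zeta\geq t_j$, then \eqref{eq:proj} and
  (b) give
  \begin{equation}
    \label{eq:readout}
    |y_0(t_j)-\xi_j|\leq\frac{\pi^2}{8m}\cdot\frac L4+4(m+1)\rho+u^{-2}
    \leq6u^{-2}.
  \end{equation}

  It remains to show that $\zeta>1$. Before $\tau_0$, one has
  $y=\bar y$. At the start of any block $j$ that begins before
  $\zeta$, one has $|y_j|\leq L/4$ and $|y_0|\leq L/4+1$, by (b)
  and~\eqref{eq:readout}. By~\eqref{eq:norm}, $\|Y\|\leq0.4L$ during
  that block. Afterwards $|y_j-\bar y_j|$ is nonincreasing, so that
  $|y_j|\leq0.4L+2(L/4)$. Thus $\max_j|y_j|\leq0.9L$ and $\|x\|^2<N$
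  on the whole of $[0,\zeta\wedge1]$, which forces $\zeta>1$.
  Therefore \eqref{eq:readout} holds for every $j$. Since
  $6u^{-2}\leq\omega_1/u$, the Lemma is proved.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
  The OU process exits with probability at least
  $cu^{-1}e^{-u^2/2}$, as one sees from its value at time $1$. This
  settles the cases $u<u_0$ and $d^{1/3}<u^{20}$.

  Otherwise, apply Lemma~\ref{lem:example} with
  $M:=\lfloor\min(u^{-20}d^{1/3},e^{u^2})\rfloor$. Let
  \[
    p:=\P\big(|\xi_1|>(u+1/u)\omega_1\big)\geq cu^{-1}e^{-u^2/2}.
  \]
  After increasing $u_0$, we may assume that $p\geq4e^{-u^2}$. The
  exit probability is then at least
  \[
    1-(1-p)^M-e^{-u^2}\geq\tfrac12\min(1,Mp)-\tfrac14p
    \geq\tfrac14\min(1,Mp).
  \]
  Since $M\geq\frac12\min(u^{-20}d^{1/3},e^{u^2})$ and
  $e^{u^2}p\geq4$, this is the stated bound.
\end{proof}

\begin{remark}
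  These potentials satisfy $\nabla V(r\theta)\cdot\theta\geq\lambda r$
  for all $r\geq0$ and all unit vectors $\theta$. This is the
  symmetric dominance assumption of~\cite{pms} with respect to the OU
  process.
\end{remark}

\subsection{Upper bound for all convex potentials}

The next Theorem requires no symmetry, and the starting point need not
be a minimizer.

\begin{theorem}[Upper bound]
  \label{thm:upper}
  Let $V$ be $\lambda$-convex on $\R^d$, and set
  $d_*:=d+T\|\nabla V(0)\|^2/\sigma^2$. For every unit vector $e$ and
  every $u\geq1$,
  \[
    \P(Z^*>u\,\omega_T)\leq C\,u^8\,d_*^{1/3}\,e^{-u^2/2}.
  \]
  In particular, the bound holds with $d_*=d$ for every $V\in\cV_d$.
\end{theorem}

The idea is as follows. The law of $X_t$ travels through Wasserstein
space at a nonincreasing speed, which is $O(\sqrt d)$ away from $t=0$.
On a typical time interval of length $\Delta$, its squared speed drops
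by $O(d\Delta)$. This makes it a geodesic up to an error
$O(\sqrt{d\Delta^3})$, which is bounded for $\Delta=d^{-1/3}$. We show
that any solution staying close to it is almost a geodesic too. This
applies to the law of $X_t$ conditioned on a rare past event, and it
prevents the conditional mean from oscillating quickly around the
unconditional one.

Assume for now that $\nabla^2V$ is bounded. Call \emph{flow} the curve
$(\mu_t)_{t\geq t_0}$ of laws of a solution of
$dX=-\nabla V(X)dt+dB$, started at time $t_0$ from a square-integrable
law. Flows are the Wasserstein gradient flows of the free energy
$\cE(\mu):=\int Vd\mu+\frac12\int\mu\log\mu$~\cite{jko}. We use three
standard consequences of the convexity of
$V$~\cite[Sections~2.4 and~11.2]{ags}, valid for $t_0<s\leq t$.
\begin{description}
\item[(W1)] The function $t\mapsto\cE(\mu_t)$ is finite, convex and
  nonincreasing. If $-v_\mu(t)^2$ denotes its right derivative, with
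  $v_\mu\geq0$, then $W(\mu_s,\mu_t)\leq\int_s^tv_\mu$.
\item[(W2)] For every square-integrable law $\nu$ with
  $\cE(\nu)<\infty$,
  \[
    \tfrac12W(\mu_t,\nu)^2-\tfrac12W(\mu_s,\nu)^2
    \leq\int_s^t\big(\cE(\nu)-\cE(\mu_\tau)\big)d\tau.
  \]
\item[(W3)] The distance between two flows is nonincreasing in time.
\end{description}
By (W1), the speed $v_\mu$ is nonincreasing, and
$\cE(\mu_\tau)-\cE(\mu_t)\geq(t-\tau)v_\mu(t)^2$ for $\tau\leq t$.
Taking $\nu=\mu_t$ in (W2), we obtain
\begin{equation}
  \label{eq:speed}
  (t-s)\,v_\mu(t)\leq W(\mu_s,\mu_t)\leq(t-s)\,v_\mu(s).
\end{equation}
The first inequality and (W3) extend to the initial time by
continuity.

\begin{lemma}
  \label{lem:flows}
  Let $\Delta>0$, and let $\mu,\nu$ be flows started strictly before
  time $s-3\Delta$. Assume that $W(\mu_t,\nu_t)\leq r$ for all
  $t\geq s-3\Delta$. Set
  \[
    \delta:=v_\mu(s-3\Delta)^2-v_\mu(s+3\Delta)^2,\qquad
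    w(t):=\int x\,d\nu_t-\int x\,d\mu_t.
  \]
  Then, for $0\leq h\leq\Delta$,
  \[
    \|w(s+h)-w(s)\|\leq5\,(r+\Delta\sqrt\delta)\sqrt{h/\Delta}.
  \]
\end{lemma}

\begin{proof}
  Properties (W1)--(W3) are preserved when the flows are read at time
  $s+\Delta t$ and $\cE$ is multiplied by $\Delta$. This multiplies
  speeds by $\Delta$. We may thus assume that $s=0$ and $\Delta=1$.
  Write $v_+:=v_\mu(-3)$ and $v_-:=v_\mu(3)$, so that
  $\delta=v_+^2-v_-^2$.

  \textbf{(i)} We first show that
  $\Phi(t):=\frac12W(\nu_t,\mu_{t+1})^2$ is almost constant. For
  $t\in[-2,2]$, let
  \[
    S(t):=W(\nu_t,\mu_{t-1})^2+W(\nu_t,\mu_{t+1})^2.
  \]
  By~\eqref{eq:speed}, $W(\mu_{t-1},\mu_{t+1})\geq2v_-$. The triangle
  inequality then gives $S(t)\geq2v_-^2$.

  For an upper bound, take random vectors $A,A_-,A_+,P$ with laws
  $\mu_t,\mu_{t-1},\mu_{t+1},\nu_t$, such that each of the last three
  is optimally coupled with $A$. In $L^2$ norm, the parallelogram
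  identity and~\eqref{eq:speed} give
  \[
    \|A_++A_--2A\|_2^2
    =2\|A_+-A\|_2^2+2\|A_--A\|_2^2-\|A_+-A_-\|_2^2\leq4\delta.
  \]
  Therefore
  \begin{align*}
    S(t)&\leq\|P-A_-\|_2^2+\|P-A_+\|_2^2\\
    &=2\|P-A\|_2^2+\|A_--A\|_2^2+\|A_+-A\|_2^2\\
    &\qquad-2\E\big[(P-A)\cdot(A_++A_--2A)\big]\\
    &\leq2r^2+2v_+^2+4r\sqrt\delta\ \leq\ 2v_-^2+4r^2+4\delta.
  \end{align*}
  So $S$ oscillates by at most $4r^2+4\delta$ on $[-2,2]$. Both of its
  terms are nonincreasing by (W3), so each of them oscillates by no
  more than that. Hence $\Phi$ oscillates by at most $2r^2+2\delta$ on
  $[-2,2]$.

  \textbf{(ii)} Next, we show that $\nu$ has almost constant speed.
  Let $f(t):=\cE(\mu_t)$ and $g(t):=\cE(\nu_t)$, and fix $t\in[-1,2]$.
  Apply (W2) to $\mu$ on $[t,t+1]$ with the test measure $\nu_t$.
  Apply it also to $\nu$ on $[t-\frac12,t+\frac12]$ with the test
  measure $\mu_{t+1/2}$. The average of a convex function over an
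  interval is at least its value at the midpoint, so these two
  inequalities give
  \[
    \Phi(t)-\tfrac12r^2\leq g(t)-f(t+\tfrac12)\leq\Phi(t-\tfrac12).
  \]
  By (i), the middle term oscillates by at most
  $\frac52r^2+2\delta$ on $[-1,2]$. Since speeds are nonincreasing,
  \begin{align*}
    v_\nu(0)^2-v_\nu(1)^2&\leq[g(-1)-g(0)]-[g(1)-g(2)]\\
    &\leq[f(-\tfrac12)-f(\tfrac12)]-[f(\tfrac32)-f(\tfrac52)]
      +5r^2+4\delta\\
    &\leq5(r^2+\delta).
  \end{align*}

  \textbf{(iii)} Finally, we pass to the means. By continuity, we may
  take $0<h<1$. By \eqref{eq:speed} and (ii),
  \[
    \frac{W(\nu_0,\nu_h)^2}{h}+\frac{W(\nu_h,\nu_1)^2}{1-h}
    -W(\nu_0,\nu_1)^2\leq v_\nu(0)^2-v_\nu(1)^2\leq5(r^2+\delta).
  \]
  Each $W^2$ is the sum of the squared distance between the means and
  the squared Wasserstein distance between the centered laws. The
  centered laws contribute a nonnegative amount to the left-hand side,
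  by the triangle and Cauchy-Schwarz inequalities. If $\bar\nu_t$
  denotes the mean of $\nu_t$, the means contribute exactly
  $\|\bar\nu_h-(1-h)\bar\nu_0-h\bar\nu_1\|^2/(h(1-h))$. Hence
  \[
    \|\bar\nu_h-\bar\nu_0-h(\bar\nu_1-\bar\nu_0)\|
    \leq\sqrt{5h(r^2+\delta)}.
  \]
  The same argument for $\mu$ gives the bound $\sqrt{h\delta}$.
  Subtracting, and using $\|w\|\leq r$, we get
  \[
    \|w(h)-w(0)\|\leq2rh+\sqrt{5h(r^2+\delta)}+\sqrt{h\delta}
    \leq5(r+\sqrt\delta)\sqrt h.\qedhere
  \]
\end{proof}

From now on, $\mu_t$ is the law of the solution of~\eqref{eq:sde}, and
$v:=v_\mu$. Let
$\|\xi\|_\psi:=\inf\{\kappa>0:\E e^{\xi^2/\kappa^2}\leq2\}$ be the
sub-Gaussian norm. We now apply~\eqref{eq:t2} to a conditioned law, a
device due to Marton~\cite{marton}.

\begin{lemma}
  \label{lem:incr}
  Let $s\in[\frac12,1]$ and $0<h\leq\Delta\leq\frac1{16}$, and set
  $\delta:=v(s-3\Delta)^2-v(s+3\Delta)^2$. Then
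  \[
    \|Z_{s+h}-Z_s\|_\psi
    \leq C\big(\sqrt\Delta+\sqrt{h/\Delta}+\sqrt{h\Delta\delta}\big).
  \]
\end{lemma}

\begin{proof}
  Let $t_0:=s-4\Delta$ and $H:=\E(Z_{s+h}-Z_s\mid X_{t_0})$. For
  $t\in\{s,s+h\}$, the Markov property and~\eqref{eq:conc} give
  $\|Z_t-\E(Z_t\mid X_{t_0})\|_\psi\leq C\sqrt\Delta$. So it suffices
  to bound $\|H\|_\psi$.

  Take $x>0$ such that $p:=\P(H>x)>0$. For $t\geq t_0$, let $\nu_t$ be
  the law of $X_t$ given $\{H>x\}$. This event depends only on
  $X_{t_0}$. Hence $\nu$ is a flow, and
  $\mathrm{KL}(\nu_{t_0}\,|\,\mu_{t_0})=\log(1/p)$. By~\eqref{eq:t2}
  and (W3), Lemma~\ref{lem:flows} applies with $r=\sqrt{2\log(1/p)}$.
  It gives
  \[
    x\leq\E(H\mid H>x)=e\cdot\big(w(s+h)-w(s)\big)
    \leq5\big(\sqrt{2\log(1/p)}+\Delta\sqrt\delta\big)\sqrt{h/\Delta}.
  \]
  Solving for $p$ yields a Gaussian tail bound for $H$, and the same
  bound holds for $-H$. Thus
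  $\|H\|_\psi\leq C(1+\Delta\sqrt\delta)\sqrt{h/\Delta}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
  Let $\chi_t$ be the noise-free trajectory started at $0$. Convexity
  gives $\|\chi_t\|\leq t\|\nabla V(0)\|$ and, with It\^o's formula,
  $\E\|X_t-\chi_t\|^2\leq td$. Hence
  \begin{equation}
    \label{eq:moment}
    \E\|X_t\|^2\leq2td_*\qquad(t\leq1).
  \end{equation}

  \emph{Reduction to bounded Hessians.} Replace
  $V-\lambda\|\cdot\|^2/2$ by mollifications of its Moreau envelopes.
  This gives $\lambda$-convex potentials with bounded Hessians, whose
  gradients converge locally uniformly to $\nabla V$. When driven by
  the same noise, the corresponding solutions converge almost surely
  to $X$, uniformly on $[0,1]$. By~\eqref{eq:moment}, their means
  converge uniformly too. The claimed bound passes to the limit by
  Fatou's lemma, so we may assume that $\nabla^2V$ is bounded.

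  \emph{The interval $[\frac12,1]$.} By \eqref{eq:speed}
  and~\eqref{eq:moment}, $v(\frac14)^2\leq8d_*$. Split $[\frac12,1]$
  into $\lceil8d_*^{1/3}\rceil$ intervals $I_k=[a_k,a_k+\Delta_0]$ of
  equal length $\Delta_0\leq d_*^{-1/3}/16$. Set
  \[
    \delta_k:=v(a_k-3\Delta_0)^2-v(a_k+4\Delta_0)^2,\qquad
    N_k:=\lceil1+\Delta_0^2\delta_k\rceil.
  \]
  Telescoping gives $\sum_k\delta_k\leq7v(\frac14)^2\leq56d_*$.
  Therefore
  \begin{equation}
    \label{eq:count}
    \sum_kN_k\leq\Delta_0^{-1}+56d_*\Delta_0^2\leq Cd_*^{1/3}.
  \end{equation}
  Let $s$ and $s+h$ belong to $I_k$, with $0<h\leq\Delta_0/N_k$.
  Lemma~\ref{lem:incr}, applied with
  $\Delta=\sqrt{h\Delta_0}\in[h,\Delta_0]$, yields
  \[
    \|Z_{s+h}-Z_s\|_\psi
    \leq C\big((h/\Delta_0)^{1/4}+(h\Delta_0\delta_k)^{1/2}\big)
    \leq C(N_kh/\Delta_0)^{1/4}.
  \]

  Given an integer $Q\geq1$, split each $I_k$ into $N_kQ$ equal
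  pieces. On any piece $I$,
  \[
    \|Z_t-Z_s\|_\psi\leq CQ^{-1/4}\big(|t-s|/|I|\big)^{1/4}.
  \]
  Since $Z$ is continuous, Dudley's chaining
  bound~\cite[Section~8.1]{vershynin} shows that the oscillation of
  $Z$ on $I$ has $\psi$-norm at most $CQ^{-1/4}$. We can therefore
  choose $Q\leq Cu^8$ so that this oscillation exceeds $\omega_1/u$
  with probability at most $2e^{-u^2/2}$. At the left endpoint $t$ of
  $I$, \eqref{eq:conc} gives
  \[
    \P\big(|Z_t|>(u-1/u)\omega_1\big)\leq2e^{1-u^2/2}.
  \]
  By~\eqref{eq:count}, a union bound over the pieces gives
  \begin{equation}
    \label{eq:half}
    \P\Big(\sup_{1/2\leq t\leq1}|Z_t|>u\omega_1\Big)
    \leq Cu^8d_*^{1/3}e^{-u^2/2}.
  \end{equation}
  The constant depends on $\lambda$ only through a lower bound on
  $\omega_1$.

  \emph{Earlier times.} For $j\geq0$, rescale the horizon $2^{-j}$ to
  $1$. This increases neither $\lambda$ nor $d_*$. So \eqref{eq:half}
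  bounds the probability that $|Z|$ exceeds $u\omega_1$ on
  $[2^{-j-1},2^{-j}]$, with the same constant and with $u$ replaced on
  the right by $\kappa_ju$, where
  \[
    \kappa_j:=\omega_1/\omega_{2^{-j}}\geq\max(1,2^{j/2}\omega_1).
  \]
  Since $u\geq1$,
  \[
    (\kappa_ju)^8e^{-\kappa_j^2u^2/2}
    \leq\kappa_j^8e^{-(\kappa_j^2-1)/2}\,u^8e^{-u^2/2}
    \leq C2^{-j}u^8e^{-u^2/2}.
  \]
  Summing over $j$ completes the proof.
\end{proof}

\subsection{The critical width of the slab}

Set $\ell_d:=\sqrt{\frac23\log d}$, so that $d^{1/3}=e^{\ell_d^2/2}$.
The two bounds locate the critical half-width of the slab up to an
additive error that vanishes as $d\to\infty$.

\begin{corollary}
  \label{cor:sharp}
  Fix $\lambda\geq0$ and $\sigma,T>0$. As $d\to\infty$,
  \[
    \sup_{V\in\cV_d}\E(Z^*/\omega_T-\ell_d)_+\to0,
  \]
  and there are even potentials $V_d\in\cV_d$ for which
  \[
    \E|Z^*/\omega_T-\ell_d|\to0.
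  \]
  In particular, \eqref{eq:headline} holds, and for each fixed
  $x\neq0$,
  \[
    \lim_{d\to\infty}\ \inf_{V\in\cV_d}
    \P\big(Z^*\leq(\ell_d+x)\,\omega_T\big)=
    \begin{cases}
      1&\text{if }x>0,\\
      0&\text{if }x<0.
    \end{cases}
  \]
\end{corollary}

\begin{proof}
  For $\epsilon>0$ and large $d$, Theorem~\ref{thm:upper} gives
  \[
    \E(Z^*/\omega_1-\ell_d)_+\leq\epsilon
    +C\int_\epsilon^\infty(\ell_d+x)^8e^{-\ell_dx}dx,
  \]
  and the integral tends to $0$. This proves the first claim.

  For the second, apply Lemma~\ref{lem:example} with $u=\ell_d$ and
  $M=\lfloor u^{-20}d^{1/3}\rfloor$. These values are admissible for
  large $d$, and $\sqrt{2\log M}=\ell_d+o(1)$. By the classical
  asymptotics of Gaussian maxima,
  $\max_j|\xi_j|/\omega_1-\sqrt{2\log M}$ tends to $0$ in $L^1$. Hence
  \[
    \E(\ell_d-Z^*/\omega_1)_+
    \leq\E\Big|\ell_d-\max_j|\xi_j|/\omega_1\Big|
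    +\frac1{\ell_d}+\ell_de^{-\ell_d^2}\to0.
  \]
  Together with the first claim, this gives the second. The last
  assertion follows from Markov's inequality.
\end{proof}

\section{Consequences for contraction theory}
\label{sec:contraction}

For $\lambda>0$, the drift of~\eqref{eq:sde} is contracting with rate
$\lambda$ in the identity metric~\cite{ls}. Let $X$ and $X'$ be two
solutions driven by independent noises. In~\cite[Section~4]{pms}, the
containment probability of $\|X-X'\|$ is bounded below by that of an
OU process with noise strength $\sqrt2\sigma$. For a single output of
$X-X'$, the analogous statement fails, by the same amount as above.

\begin{corollary}
  Let $V$ be $\lambda$-convex on $\R^d$, and let $X,X'$ be independent
  solutions of~\eqref{eq:sde}. For every unit vector $e$ and every
  $u\geq1$,
  \[
    \P\Big(\sup_{t\leq T}|e\cdot(X_t-X'_t)|>\sqrt2\,u\,\omega_T\Big)
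    \leq Cu^8d_*^{1/3}e^{-u^2/2}.
  \]
  For fixed $\lambda,\sigma,T$ and the even potentials $V_d$
  constructed for Corollary~\ref{cor:sharp},
  \[
    \frac1{\sqrt2\,\omega_T}\sup_{t\leq T}|e\cdot(X_t-X'_t)|-\ell_d\to0
    \quad\text{in }L^1\text{ as }d\to\infty.
  \]
\end{corollary}

\begin{proof}
  The pair $(X,X')$ solves~\eqref{eq:sde} in $\R^{2d}$ with the
  $\lambda$-convex potential $V(x)+V(x')$. Its output in the direction
  $(e,-e)/\sqrt2$ has mean zero. Theorem~\ref{thm:upper} gives the
  first claim.

  The times $t_j$ in Lemma~\ref{lem:example} are deterministic, so
  they are the same for both copies. Outside an event of probability
  $2e^{-u^2}$, every $e\cdot(X_{t_j}-X'_{t_j})$ is therefore within
  $2\omega_1/u$ of $\xi_j-\xi_j'$. These differences are independent
  $\mathcal N(0,2\omega_1^2)$ variables. The second claim now follows
  as in Corollary~\ref{cor:sharp}.
\end{proof}

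\section{Conclusion}
\label{sec:conclusion}

The comparison with the OU process does not extend from balls to
slabs. It fails for even, strongly convex potentials, and widening the
slab by a factor independent of $d$ does not restore it. For convex
gradient systems started at a minimizer, with $\lambda,\sigma,T$
fixed, the half-width needed around the mean is
$\omega_T(\sqrt{(2/3)\log d}+o(1))$ in the worst case. This is far
below the order $\sqrt d$ given by comparison on balls, which general
contracting drifts do attain.

Several questions remain open. We have not optimized the powers
$u^{-21}$ and $u^8$, and we do not know the exact power of $u$ in the
worst-case exit probability. As written, the example requires a very
large dimension, so it does not measure the effect in small systems.
It is also stiff, as it must be by Section~\ref{sec:easy}, and it
would be useful to know the sharp bound in terms of both the dimension
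and an upper bound on the Hessian.

\end{document}
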